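# Gradual Release of Counting Queries: The Exact Budget–Error Region

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private release often has to be refined after its privacy budget is raised. Koufogiannis, Han and Pappas showed that refinement is free for Laplace noise and conjectured that this holds more widely. For $d$ counting queries under maximum error, the known lossless schemes lose a factor that grows with $d$, and the generic alternative, budget doubling, loses a factor $4$.

We determine exactly which sequences of budgets and errors are achievable under pure differential privacy as $d\to\infty$. The answer is a system of linear inequalities on the errors of a single coordinate. It implies that an optimal release cannot be improved at all until the total budget has doubled, and that halving its error takes exactly $1+2\log2$ times the original budget. A release that serves every budget must lose a factor of at least $1/\log2$, and we give an efficient one that loses a factor $2$.

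## 1 Introduction

A curator publishes $d$ counts with privacy budget $\varepsilon_1$. Later the total budget is raised to $\varepsilon_2$. Ideally, the new answer is as accurate as a single release at $\varepsilon_2$. Koufogiannis, Han and Pappas [1] achieved this for the Laplace mechanism and conjectured that such *lossless gradual release* is an intrinsic property of differential privacy.

For general counting queries, however, Laplace noise is not optimal. Its largest error is of order $d\log d/\varepsilon$, while the optimum is $d/\varepsilon$. We ask what gradual release can achieve when it is measured against this optimum. Our contributions are:

- **An exact characterization.** For any number of releases, the achievable budgets and errors are given by linear inequalities that do not involve $d$ (Thm. 1). The converse covers all mechanisms.
- **Sharp refinement costs.** After an optimal release, the threshold for any improvement is twice the budget, and the threshold for halving the error is $1+2\log2\approx2.39$ times the budget (Thm. 2). The conjecture therefore fails for counting queries.
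- **The price of serving every budget.** Every scheme loses a factor of at least $1/\log2\approx1.44$. A simple efficient scheme loses a factor $2$, improving on the factor $4$ of doubling (Thm. 3).

## 2 Background

### 2.1 Counting Queries and the Cube Mechanism

A dataset is a finite multiset of records in $\{0,1\}^d$, and its count vector $a\in\mathbb Z^d$ is their sum. Datasets are *neighbors* if they differ by replacing one record. A mechanism is $\varepsilon$-DP if the probability of each event changes by a factor of at most $e^\varepsilon$ between neighbors. All logarithms are natural.

The *cube mechanism* [2, 3] adds to $k$ counts a noise vector with density proportional to $e^{-\varepsilon\|z\|_\infty}$. It is $\varepsilon$-DP. Its noise has the law of $RU$, where $U$ is uniform on $[-1,1]^k$ and $R$ is an independent Gamma variable with shape $k+1$ and rate $\varepsilon$. Its maximum error therefore concentrates at $k/\varepsilon$.

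### 2.2 Gradual Release

A *gradual release* with budgets $0<\varepsilon_1\le\dots\le\varepsilon_m$ outputs $Y_1,\dots,Y_m\in\mathbb R^d$ such that each prefix $(Y_1,\dots,Y_i)$ is $\varepsilon_i$-DP.

**Definition 1 (Achievability).** Errors $r_1,\dots,r_m$ are *achievable* with budgets $\varepsilon_1,\dots,\varepsilon_m$ if, for every $\delta>0$ and all large $d$, some gradual release with budgets $\varepsilon_i+\delta$ satisfies, on every dataset,
$$\mathbb P\big(\|Y_i-a\|_\infty\le(r_i+\delta)d\ \text{ for all }i\big)\ge1-\delta .$$

The cube mechanism achieves $r_1=1/\varepsilon_1$. Lossless release would mean $r_i=1/\varepsilon_i$ for all $i$. Independent cube mechanisms with budgets $2^k$ give $r_i=4/\varepsilon_i$.

## 3 Admissible Error Laws

Let $Z=(Z_1,\dots,Z_m)$ be a bounded random vector, to be thought of as the successive errors in one coordinate, divided by $d$. After $i$ releases, an observer knows the differences
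$$V_i=(Z_2-Z_1,\dots,Z_i-Z_1),$$
where $V_1$ is empty. Privacy requires the common offset $Z_1$ to remain uncertain given $V_i$. We test this by stretching the offset.

**Definition 2 (Chains and admissibility).** A *warp* is a $C^1$ map $T:\mathbb R\to\mathbb R$ such that $T'>0$ and both $T-\mathrm{id}$ and $\log T'$ are bounded. A *chain* assigns a warp $T_i(\cdot\,;v)$ to each level $i$ and each value $v$ of $V_i$, measurably and using finitely many warps. Put
$$s_i=\sup_{x,v}|T_i(x;v)-x|,\qquad X_m=Z_1,\qquad X_{i-1}=T_i(X_i;V_i).$$
We call $Z$ *admissible* for $(\varepsilon_i)$ if every chain satisfies
$$\boxed{\ \mathbb E\sum_{i=1}^m\log T_i'(X_i;V_i)\ \le\ \sum_{i=1}^m\varepsilon_is_i.\ }\tag{1}$$

Each inequality is linear in the law of $Z$. Admissibility is preserved by $Z\mapsto-Z$ and by the scaling $(Z,\varepsilon)\mapsto(cZ,\varepsilon/c)$. Chains with a single small warp give a familiar condition.

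**Proposition 1 (First-order condition).** *Let $Z$ be admissible and let $O$ be a finite-valued function of $V_i$. On each event $\{O=o\}$, $Z_1$ has a sub-probability density $f_o$ of bounded variation, and*
$$\sum_o\mathrm{TV}(f_o)\le\varepsilon_i,\qquad\text{hence}\qquad\sum_o\|f_o\|_\infty\le\varepsilon_i/2 .$$

The proofs for this section are in App. A.1.

### 3.1 Examples

**One release.** If $|Z_1|\le r_1$, Prop. 1 gives $1\le2r_1\|f\|_\infty\le r_1\varepsilon_1$. Equality forces $Z_1$ to be uniform on $[-r_1,r_1]$.

**Bisection.** The natural refinement of a uniform error reveals which half of the interval contains the truth.

**Lemma 1.** *Let $Z_1$ be uniform on $[-\frac12,\frac12]$ and let $Z_2=Z_1-\frac14\operatorname{sign}Z_1$. Then $Z$ is admissible for $(\varepsilon_1,\varepsilon_2)=(2,\,2+4\log2)$.*

Here Prop. 1 only demands $\varepsilon_2\ge4$, which would be lossless. Thm. 2 will show that the larger value is necessary. Stretching both halves makes them overlap at the midpoint, and a second warp can exploit that overlap.

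## 4 The Achievable Region

**Theorem 1 (Exact budget–error region).** *Errors $r_1,\dots,r_m$ are achievable with budgets $\varepsilon_1,\dots,\varepsilon_m$ if and only if*
$$\boxed{\ \text{some }Z\text{ with }|Z_i|\le r_i\text{ for all }i\text{ is admissible for }(\varepsilon_i).\ }$$

The proof is in App. A.2. Necessity holds even for mechanisms that succeed only with probability $e^{-o(d)}$. The mechanism built for sufficiency works for any query with $\ell_\infty$-sensitivity one.

For sufficiency, we first construct noise that is private up to a factor $e^{\kappa d}$, with $\kappa$ small. Tweedie's formula then removes this factor.

**Lemma 2 (From coarse to pure privacy).** *Let $g$ be a density on $\mathbb R^d$ with $g(z+u)\le e^{A\|u\|_\infty+K}g(z)$ for all $z,u$, where $K>0$. Then $g_\sigma=g*\mathcal N(0,\sigma^2I)$ satisfies, everywhere,*
$$\|\nabla\log g_\sigma\|_1\le A+\sqrt{2Kd}/\sigma .$$

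## 5 Applications and Consequences

### 5.1 Refining an Optimal Release

In the scenario of [1], an optimal answer has already been published. For $0<\lambda<1$, let $B(\lambda)$ be the least $b$ such that errors $(1/\varepsilon,\lambda/\varepsilon)$ are achievable with budgets $(\varepsilon,b\varepsilon)$. By scaling, it does not depend on $\varepsilon$.

**Theorem 2 (The cost of refinement).** *For all $0<\lambda<1$,*
$$\lceil1/\lambda\rceil\le B(\lambda)\le1+1/\lambda,\qquad\text{and}\qquad B(1/2)=1+2\log2 .$$

The upper bound $1+1/\lambda$ comes from an independent second release. It is tight as $\lambda\uparrow1/k$, for each integer $k\ge1$. The table compares the three budget factors.

| Error ratio | If lossless | $B(\lambda)$ | Independent release |
|---|---|---|---|
| $\lambda\uparrow1$ | $1$ | $2$ | $2$ |
| $\lambda=1/2$ | $2$ | $1+2\log2$ | $3$ |
| $\lambda\uparrow1/2$ | $2$ | $3$ | $3$ |

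In particular, the worst-case loss in the second error is exactly a factor $2$. No improvement is possible for $b<2$, and the better of the old answer and a fresh one loses $\min\{b,\,b/(b-1)\}\le2$.

### 5.2 Serving Every Budget

A curator who expects later requests can make early releases suboptimal on purpose. Let $C^*$ be the least $C$ such that $r_i=C/\varepsilon_i$ is achievable for every finite sequence of budgets.

**Theorem 3 (The price of gradual release).** *We have*
$$1/\log2\ \le\ C^*\ \le\ 2 .$$
*The upper bound is attained by a mechanism that uses $O(d)$ arithmetic operations for each fixed $\delta$ and sequence of budgets.*

The mechanism keeps a confidence interval for each count and slowly lowers a target length. At each step it runs the cube mechanism on those counts whose intervals are too long, and intersects the new intervals with the old ones.

Both theorems are proved in App. A.3.

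## 6 Related Work

Lossless release is known for Laplace and Gaussian noise [1, 4], for Euclidean Laplace noise [5], and for independent noise families ordered by convolution [6]. It underlies accuracy-first learning [7], where doubling is the baseline. For $d$ counts, the two Laplace families have maximum error of order $d\log d/\varepsilon$ and $d\sqrt{\log d}/\varepsilon$. These works couple copies of a prescribed mechanism, whereas Thm. 1 optimizes over all mechanisms.

The question parallels successive refinement in source coding [8]. The constant $1/\log2$ goes back to the interval-splitting problem of de Bruijn and Erdős [9], and Li [10] proved related bounds for nested quantizers. What is new in our lower bound is the reduction from privacy to nested partitions. Our efficient mechanism is a private version of Kakutani's random splitting of the longest interval [11].

The proofs also borrow several standard devices. Averaging over inputs is the Hunt–Stein argument, used for privacy in [12]. Lipschitz envelopes appear in the extension theorem of [13]. Privately correcting a few large errors is an idea from [3, 14], which we implement with the exponential mechanism [15].

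## 7 Discussion

For many counting queries, gradual release reduces exactly to a problem about one coordinate. Its constraints couple the privacy levels, so checking each level separately, as in Prop. 1, gives the wrong answer even for a single bisection.

We have not evaluated $C^*$: Thm. 1 characterizes it, but Thm. 3 only places it between $1/\log2$ and $2$. The results are asymptotic in $d$ and worst-case over dataset sizes, and the converse uses datasets that are at least exponentially large in $d$. We also do not know whether every point of the region can be reached efficiently.

## A Appendix

| Symbol | Meaning |
|---|---|
| $a,\ Y_i$ | True counts and $i$-th release |
| $Z_i,\ V_i$ | Scalar error, and the differences visible at level $i$ |
| $T_i,\ s_i,\ X_i$ | Warps, their displacement bounds, and the warped offsets |
| $h,\ H$ | Differential and discrete entropy |

### A.1 Proofs of Section 3

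#### Proof of Proposition 1

Take $\varphi_o\in C_c^1$ with $|\varphi_o|\le1$. Let $T_i=\mathrm{id}+s\varphi_O$, and let all other warps be the identity. Dividing (1) by $s$ and letting $s\downarrow0$ gives $\mathbb E\varphi_O'(Z_1)\le\varepsilon_i$.

Taking the supremum over the $\varphi_o$ shows that the distributional derivatives of the measures $\mathbb P(Z_1\in\cdot\,,O=o)$ are finite signed measures whose norms sum to at most $\varepsilon_i$. This is the first claim. The second follows because a compactly supported $f$ has $2\|f\|_\infty\le\mathrm{TV}(f)$. ∎

#### Proof of Lemma 1

Let $\Sigma=\operatorname{sign}Z_1$, which carries the same information as $V_2$. By change of variables, the left side of (1) equals
$$h(X_1\mid\Sigma)-h(X_2\mid\Sigma)+h(X_0)-h(X_1).$$
We have $h(X_2\mid\Sigma)=-\log2$ and $h(X_1)-h(X_1\mid\Sigma)=\log2-H(\Sigma\mid X_1)$. The expression is therefore $h(X_0)+H(\Sigma\mid X_1)$.

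The support of $X_0$ gives $h(X_0)\le\log(1+2s_1+2s_2)\le2s_1+2s_2$. Next, $X_1$ determines $\Sigma$ unless $|X_1|\le s_2$, and that event forces $|Z_1|\le2s_2$. Hence $H(\Sigma\mid X_1)\le4s_2\log2$. ∎

### A.2 Proofs of Section 4

#### Proof of Lemma 2

Let $\zeta\sim g$, and let $\mathbb E_y$ denote expectation given $\zeta+\mathcal N(0,\sigma^2I)=y$. Tweedie's formula [16] states that $\nabla\log g_\sigma(y)=\mathbb E_y[\zeta-y]/\sigma^2$. By Jensen's inequality,
$$\log\frac{g_\sigma(y+u)}{g_\sigma(y)}=\log\mathbb E_y\,e^{\langle u,\zeta-y\rangle/\sigma^2}-\frac{\|u\|_2^2}{2\sigma^2}\ \ge\ \langle u,\nabla\log g_\sigma(y)\rangle-\frac{\|u\|_2^2}{2\sigma^2}.$$
Convolution preserves the hypothesis, so the left side is at most $A\|u\|_\infty+K$. Now take $u=t\operatorname{sign}\nabla\log g_\sigma(y)$ with $t=\sigma\sqrt{2K/d}$. ∎

#### Proof of Theorem 1: necessity

Fix $\delta$, $d$ and a release as in Def. 1, with success probability at least $p$. Write $\tilde\varepsilon_i=\varepsilon_i+\delta$, and round the outputs to integers.

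**Step 1: averaging over datasets.** View a dataset as a histogram over $\{0,1\}^d$. The integer vectors with a given total form a translate of a lattice. Take a box of side $n$ in a fixed basis of this lattice, placed so that all its histograms have positive entries. Average
$$\mathbb P(Y_1-a=z_1,\dots,Y_i-a=z_i)$$
over the box. Let $f_1,\dots,f_m$ be the pointwise limits along a common subsequence $n\to\infty$.

By Fatou's lemma, $\sum f_1\le1$ and $\sum_{z_i}f_i\le f_{i-1}$. The finite *success set* $\{\|z_i\|_\infty\le(r_i+\delta)d+1\ \forall i\}$ has $f_m$-mass at least $p$.

Each $u\in\{-1,0,1\}^d$ is the change in $a$ caused by some replacement of one record by another. This replacement translates the box by a fixed lattice vector, which changes a vanishing fraction of it. Privacy therefore gives
$$f_i(z_1+u,\dots,z_i+u)\le e^{\tilde\varepsilon_i}f_i(z_1,\dots,z_i).$$

For $\xi\in\mathbb R^d$ and $v=(w_2,\dots,w_i)$ with $w_l\in\mathbb Z^d/d$, put $z=\lfloor d\xi\rfloor$ and
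$$F_i(\xi,v)=d^d\,f_i(z,\,z+dw_2,\dots,z+dw_i).$$
Then $\int F_1\le1$, $\sum_{w_i}F_i\le F_{i-1}$, and
$$F_i(\xi,v)\le e^{\tilde\varepsilon_i(d\|\xi-\xi'\|_\infty+1)}F_i(\xi',v).\tag{2}$$

**Step 2: changing variables.** Apply a chain to each of the $d$ coordinates, using that coordinate of $v$. Let $J_i(\xi,v)$ be the Jacobian determinant of $T_1\circ\dots\circ T_i$ on $\mathbb R^d$, and set
$$M_i=\sum_v\int F_iJ_i\,d\xi,\qquad M_0=1 .$$
Use (2) with $\xi'=T_i\xi$, change variables to $\xi'$, and sum over $w_i$. Since $J_{i-1}$ does not depend on $w_i$, this gives $M_i\le e^{\tilde\varepsilon_i(ds_i+1)}M_{i-1}$.

Now draw $(\xi,v)$ from $F_m$ conditioned on the success set, and draw a coordinate $j$ uniformly. Let $\mu$ be the law of $(\xi_j,\ \xi_j+w_{2,j},\dots,\xi_j+w_{m,j})$. It is supported on $\{|Z_i|\le r_i+\delta+2/d\ \forall i\}$. Jensen's inequality gives $\mathbb E\log J_m\le\log(M_m/p)$, so
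$$\mathbb E_\mu\sum_i\log T_i'(X_i;V_i)\le\sum_i\tilde\varepsilon_i\Big(s_i+\frac1d\Big)+\frac{\log(1/p)}d .$$

**Step 3: the limit.** Let $\delta\to0$ and $d\to\infty$, and pass to a weak limit of the laws $\mu$. It is supported on $\{|Z_i|\le r_i\ \forall i\}$.

Suppose that a chain selects its warps on sets whose boundaries are null for the limit law. The integrand is then bounded and almost everywhere continuous, so (1) holds. Every finite Borel partition can be approximated in probability by one of this kind. Since the integrand is bounded, (1) holds for all chains. ∎

#### Proof of Theorem 1: sufficiency

Let $Z$ be admissible with $|Z_i|\le r_i$, and fix $\gamma>0$. Let $[\cdot]$ denote rounding to the nearest point of a grid of mesh $\gamma$, shifted so that $Z_1$ has no atom on a cell boundary. Put $\bar X=[Z_1]$ and $\bar V_i=[V_i]$. The law $P$ of $(\bar X,\bar V_m)$ has finite support.

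A *move* with steps $s\in(\gamma\mathbb N_0)^m$ consists of grid-valued variables $\bar X_m=\bar X,\bar X_{m-1},\dots,\bar X_0$, jointly distributed with $\bar V_m$, such that $|\bar X_{i-1}-\bar X_i|\le s_i$. Define
$$\Delta(P)=\sup_{\text{moves}}\ \sum_i\big[H(\bar X_{i-1}\mid\bar V_i)-H(\bar X_i\mid\bar V_i)-\varepsilon_is_i\big]\ \ge0 .$$

**Step 1: $\Delta(P)\le\varepsilon_m\gamma$.** Realize a move on the same space as $Z$. Let $U$ be uniform on $[-\gamma/2,\gamma/2]$ and $N$ standard normal, independent of each other and of the rest. For $\tau>0$, set
$$\xi_m=Z_1+\tau N,\qquad\xi_i=\bar X_i+U+\tau N\quad(i<m).$$

Let $T_i(\cdot\,;v)$ be the increasing map that transports the law of $\xi_i$ given $\bar V_i=v$ to the law of $\xi_{i-1}$ given $\bar V_i=v$. Comparing distribution functions shows that its displacement is at most $s_i$ for $i<m$, and at most $s_m+\gamma$ for $i=m$.

Both laws are Gaussian convolutions of compactly supported laws, so their hazard rates in either tail are asymptotic to $|x|/\tau^2$. Since $T_i'(x)$ is the ratio of these rates at $x$ and $T_i(x)$, it tends to $1$ as $|x|\to\infty$. It is also positive and continuous. Hence $T_i$ is a warp.

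Inequality (1) remains true when the chain starts at $Z_1+\tau N$: condition on $N$ and conjugate all warps by a translation. By induction, $(X_i,\bar V_i)$ then has the law of $(\xi_i,\bar V_i)$. Thus
$$\sum_i\big[h(\xi_{i-1}\mid\bar V_i)-h(\xi_i\mid\bar V_i)\big]\le\sum_i\varepsilon_is_i+\varepsilon_m\gamma .$$

Let $\tau\downarrow0$. The lattice variable $[\xi_i]-\bar X_i$ tends to $0$ in $L^1$, so its entropy tends to $0$. Therefore, for all $i,k$,
$$h(\xi_i\mid\bar V_k)\le H([\xi_i]\mid\bar V_k)+\log\gamma\ \longrightarrow\ H(\bar X_i\mid\bar V_k)+\log\gamma .$$
For $i<m$ this limit is also a lower bound, because independent noise increases entropy. The term with $\xi_m$ has a negative sign and needs only the upper bound. The claim follows.

Choose $d$-types $P_d\to P$ with support inside that of $P$. Then $\limsup\Delta(P_d)\le\Delta(P)$. Indeed, the entropies grow only logarithmically in $\sum s_i$, so only a bounded set of steps matters. For these steps the alphabet is fixed and finite, and entropy is uniformly continuous.

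**Step 2: envelopes.** Let $G(\xi,v)$ be the uniform probability mass function on the type class of $P_d$. Here $\xi$ is a grid vector and $v=(w_2,\dots,w_m)$. With $\varepsilon_i'=\varepsilon_i+\gamma$, define
$$(\mathcal E_ig)(\xi,v)=\sup_{\xi'}g(\xi',v)\,e^{-d\varepsilon_i'\|\xi-\xi'\|_\infty},\qquad F_m=\mathcal E_mG,\qquad F_i=\mathcal E_i\sum_{w_{i+1}}F_{i+1}.$$
We claim that, for large $d$,
$$\sum_\xi F_1(\xi)\le e^{(\varepsilon_m+1)\gamma d}.\tag{3}$$

Define $G^s$ by the same recursion as $F_1$, with $\mathcal E_i$ replaced by the maximum over $\|\xi'-\xi\|_\infty\le s_i$. Then
$$F_1\le\sum_se^{-d\sum_i\varepsilon_i's_i}\,G^s .$$

For fixed $s$, every function in this recursion is invariant under permutations of the $d$ coordinates, so it is constant on type classes. The alphabets have size at most $A_s=C(1+\sum s_i)$, with $C$ independent of $d$. There are at most $(d+1)^{A_s}$ types, and a type of entropy $H$ has between $(d+1)^{-A_s}e^{dH}$ and $e^{dH}$ members [17].

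Trace the total mass of $G^s$ back through the recursion.

- At each summation, including the final one over $\xi$, keep the contributing type class of largest mass. This loses a factor of at most $(d+1)^{A_s}$.
- At each maximum, the value on the current class, at $(\xi,v)$ say, equals the previous function's value at some $(\xi',v)$ within distance $s_i$. The ratio of the two class masses is the ratio of their sizes. It is at most $(d+1)^{A_s}e^{d[H(\xi\mid v)-H(\xi'\mid v)]}$, where the entropies are empirical.

The trace ends at the class of $P_d$, which has mass one. The joint types of the triples $(\xi',\xi,v)$ supply transition kernels that together form a move from $P_d$ with steps $s$. Hence
$$\sum_\xi G^s\le(d+1)^{2mA_s}\exp\Big(d\sum_i\varepsilon_is_i+d\Delta(P_d)\Big).$$
For large $d$, the series $\sum_s(d+1)^{2mA_s}e^{-d\gamma\sum_is_i}$ is bounded by a polynomial in $d$. With Step 1, this proves (3).

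**Step 3: coarsely private noise.** Put $\kappa=(\varepsilon_m+2)\gamma$. Extend $F_k$ to a function $\hat F_k$ of $(\xi,w_2,\dots,w_m)$ by placing all its mass on $w_{k+1}=\dots=w_m=0$. Let
$$Q\ \propto\ G+e^{-\kappa d}\sum_{k=1}^m\hat F_k .$$
No $F_k$ has more mass than $F_1$. By (3), $Q$ is within total variation distance $me^{-\gamma d}$ of $G$.

Consider the unnormalized marginal of $Q$ on $(\xi,w_2,\dots,w_i)$. The marginals of $G$ and of $\hat F_k$ for $k\ge i$ are each at most $F_i$. So this marginal lies between $e^{-\kappa d}R_i$ and $(m+1)R_i$, where
$$R_i=\sum_{k\le i}F_k\,\mathbf 1\{w_{k+1}=\dots=w_i=0\}.$$
By the definition of the envelopes, $R_i(\xi',v)\le e^{d\varepsilon_i'\|\xi-\xi'\|_\infty}R_i(\xi,v)$.

Draw $(\xi,v)\sim Q$ and add to $\xi$ an independent uniform vector in $[-\gamma/2,\gamma/2]^d$. For large $d$, the conditional density of $\xi$ given $(w_2,\dots,w_i)$ now satisfies the hypothesis of Lemma 2 with
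$$A=d\varepsilon_i',\qquad K=\kappa'd,\qquad\kappa'=\kappa+\varepsilon_m'\gamma+\gamma=O(\gamma).$$

**Step 4: pure privacy.** Let $N\sim\mathcal N(0,I_d)$ be independent, set $w_1=0$, and define
$$Y_i=a+d(\xi+\sigma N+w_i).$$
The first $i$ outputs are a function of $(a/d+\xi+\sigma N,\ w_2,\dots,w_i)$. By Lemma 2, they are $(\varepsilon_i'+\sqrt{2\kappa'}/\sigma)$-DP. With probability tending to one, $\|\xi+w_i\|_\infty\le r_i+3\gamma/2$ for all $i$.

**Step 5: correcting the Gaussian outliers.** Let $c^*$ be $\sigma N$ rounded to $(\frac\delta4\mathbb Z)^d$, let $\pi$ be its law, and put $\eta=\delta/(2m)$. At each level, draw $c_i$ with probability proportional to
$$\pi(c)\exp\big(-\tfrac\eta2\|Y_i-dc-a\|_\infty\big),$$
and publish $Y_i-dc_i$. Given $Y_i$, this draw is $\eta$-DP [15].

The entropy of one coordinate of $c^*$ tends to $0$ with $\sigma$. Fix $\sigma$ so that it is below $\eta\delta/8$. By the law of large numbers, $\pi(c^*)\ge e^{-\eta\delta d/8}$ with probability tending to one. On that event, the chance that $c_i$ gives an error exceeding that of $c^*$ by more than $\delta d/2$ is at most
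$$e^{-\eta\delta d/4}/\pi(c^*)\le e^{-\eta\delta d/8}.$$

Finally, choose $\gamma\le\delta/8$ such that $\gamma+\sqrt{2\kappa'}/\sigma\le\delta/2$. By composition, the budgets are at most $\varepsilon_i+\delta$. With probability tending to one, the errors are at most
$$\big(r_i+\tfrac32\gamma+\tfrac\delta8+\tfrac\delta2\big)d\le(r_i+\delta)d.\qquad∎$$

### A.3 Proofs of Section 5

**Lemma 3 (Nested partitions).** *Let $Z$ be admissible with $|Z_i|\le r_i$, and let $\gamma>0$. There are $m$ partitions of a finite set $\Omega$, each refining the previous one, with the following property. If $\omega$ is uniform on $\Omega$ and $\ell_i$ is $\gamma$ times the size of its block at level $i$, then*
$$\ell_i\le2r_i+3\gamma,\qquad N_i:=\mathbb E[1/\ell_i]\le(\varepsilon_i+\gamma)/2 .$$

*Proof.* Put $K=\lfloor Z_1/\gamma\rfloor$, $O_i=\lfloor V_i/\gamma\rfloor$ and $g_i(k,o)=\mathbb P(K=k,O_i=o)$. By Prop. 1,
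$$D_i:=\sum_{k,o}|g_i(k+1,o)-g_i(k,o)|\le\gamma\varepsilon_i .$$
Perturb the law of $(K,O_m)$ to have rational probabilities, keeping its support and keeping $D_i\le\gamma(\varepsilon_i+\gamma)$. Realize it on a set $\Omega$ of $n$ equally likely points.

We add edges to $\Omega$ for $i=m,m-1,\dots,1$ in turn. For each $(k,o)$, extend the existing matching between $\{K=k,O_i=o\}$ and $\{K=k+1,O_i=o\}$ until it covers the smaller set. Earlier edges remain valid because $O_{i+1}$ determines $O_i$.

The components at level $i$ are paths, and they form the $i$-th partition. Their number is $n$ minus the number of edges, which equals $nD_i/2$. Thus $N_i=D_i/(2\gamma)$. Along a path, $O_i$ is constant and $K$ takes consecutive values. Given $O_i$, $Z_1$ lies in an interval of length $2r_i+\gamma$, which bounds $\ell_i$. ∎

#### Proof of Theorem 2

Two independent cube mechanisms give $B(\lambda)\le1+1/\lambda$. Lemma 1 and Thm. 1 give $B(1/2)\le1+2\log2$.

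For the lower bounds, use Thm. 1 and scaling to obtain $Z$ admissible for $(2,2b)$, with $|Z_1|\le\frac12$ and $|Z_2|\le\frac\lambda2$.

**The bound $\lceil1/\lambda\rceil$.** Apply Lemma 3 and let $\gamma\to0$. Since $\ell_1\le1+3\gamma$ and $\mathbb E[1/\ell_1]\le1+\gamma/2$, we have $\ell_1\to1$ in probability.

Put $k=\lceil1/\lambda\rceil$, so that $(k-1)\lambda<1$. A block with $\ell_1>(k-1)(\lambda+3\gamma)$ splits into at least $k$ blocks. Therefore
$$b+\frac\gamma2\ \ge\ N_2\ \ge\ \frac{k\,\mathbb P\big(\ell_1>(k-1)(\lambda+3\gamma)\big)}{1+3\gamma}\ \longrightarrow\ k .$$

**The case $\lambda=1/2$.** By Sec. 3.1, $Z_1$ is uniform. Let $c=Z_1-Z_2$, so that $|Z_1-c|\le\frac14$. Define three classes,
$$L=\{c\le-\tfrac14\},\qquad M=\{|c|<\tfrac14\},\qquad R=\{c\ge\tfrac14\}.$$
By Prop. 1, the sub-densities $f_L,f_M,f_R$ of $Z_1$ have one-sided limits everywhere. They sum to $1$ on $(-\frac12,\frac12)$. Moreover, $f_L=0$ to the right of $0$ and $f_R=0$ to the left of $0$.

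We first show that $f_M(-\frac12+)=0$. Let $f_n$ be the sub-density on $\{2^{-n-1}\le c+\frac14<2^{-n}\}$. Applying Prop. 1 to finitely many of these events at a time gives $\sum_n\|f_n\|_\infty\le b$. To the left of $-\frac12+2^{-n}$, we have $f_M\le\sum_{l\ge n}\|f_l\|_\infty$, which tends to $0$. Hence $f_L(-\frac12+)=1$, and symmetrically $f_R(\frac12-)=1$.

Put $\alpha=f_L(0-)$ and $\alpha'=f_R(0+)$. By reflection, assume $\alpha\le\alpha'$. For small $t>0$, take smooth nondecreasing functions $\varphi_L,\varphi_M,\varphi_R$ that rise from $-1$ to $1$ within
$$(-\tfrac12,-\tfrac12+t),\qquad(-2t,-t),\qquad(\tfrac12-t,\tfrac12),$$
respectively, and are constant elsewhere. Let $\varphi$ be the one selected by the class. As $t\to0$,
$$\mathbb E\varphi'(Z_1)\to2+2(1-\alpha)+2 .$$

For $s<t/2$, take $T_2=\mathrm{id}+s\varphi$. Let $T_1$ be odd, with slope $2$ on $[-s,s]$ and slope $1$ elsewhere. Inequality (1) applies to it by $C^1$ approximation, and $s_1=s_2=s$.

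The point $X_1=T_2(Z_1)$ lies in $[-s,s]$ if $Z_1\in(-2s,0)$, and also if the class is $R$ and $Z_1\in(0,2s)$. Thus
$$\mathbb E\log T_1'(X_1)\ge2s\,(1+\alpha'+o(1))\log2 .$$
Divide (1) by $s$, let $s\to0$, and then let $t\to0$. This gives
$$2+2b\ \ge\ 6-2\alpha+2(1+\alpha')\log2\ \ge\ 4+4\log2 ,$$
where the last step uses $\alpha\le\alpha'$, $\alpha\le1$ and $\log2<1$. ∎

#### Proof of Theorem 3: lower bound

Suppose that $r_i=C/\varepsilon_i$ is achievable for $\varepsilon_i=b^i$, $1\le i\le m$, where $b>1$. Apply Thm. 1 and Lemma 3, and pass from each partition to the next by binary splits.

Splitting a block of length $\ell$ raises $\mathbb E[1/\ell]$ by $1/(\gamma|\Omega|)$. It lowers $\mathbb E\log\ell$ by at most $\ell\log2/(\gamma|\Omega|)$, since binary entropy is at most $\log2$. Hence
$$\mathbb E\log\ell_1-\mathbb E\log\ell_m\le\log2\sum_{i=1}^{m-1}(2r_i+3\gamma)(N_{i+1}-N_i).$$
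By Jensen's inequality, the left side is at least $-\log N_1-\log(2r_m+3\gamma)$. Summation by parts bounds the sum on the right by
$$(2r_{m-1}+3\gamma)N_m+\sum_{i=2}^{m-1}2(r_{i-1}-r_i)N_i .$$
Insert the bounds on $N_i$ and let $\gamma\to0$ to obtain
$$(m-1)\log b-\log C\le C\log2\,\big[b+(m-2)(b-1)\big].$$
Letting $m\to\infty$ and then $b\downarrow1$ gives $C\ge1/\log2$. ∎

#### Proof of Theorem 3: upper bound

**The mechanism.** Fix $\beta>1$ and $L_0>0$. Put $L_t=L_0\beta^{-t}$ and $\bar p=2(\beta-1)+4(\beta-1)^2$. Keep an interval $I_j$ for each $a_j/d$, initially $\mathbb R$. For a number of stages independent of $d$, do the following at stage $t=0,1,\dots$:

1. Let $S_t=\{j:|I_j|>L_t\}$. Abort if $t\ge3$ and $|S_t|>\bar pd$.
2. Run the cube mechanism on $S_t$ with budget $2(1+d^{-1/4})|S_t|/(dL_t)$, obtaining answers $y_j$.
3. For $j\in S_t$, intersect $I_j$ with $[y_j/d-L_t/2,\ y_j/d+L_t/2]$. Abort if an interval becomes empty.

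For budget $\varepsilon_i$, publish $d$ times the midpoints at the first stage with $L_t\le4/\varepsilon_i$. After an abort, publish zeros. If there is no abort and every interval contains its target, the error is at most $2d/\varepsilon_i$.

**Privacy.** Take $L_0>4/\varepsilon_1$, so that $L_t>4/(\beta\varepsilon_i)$ at the publishing stage. The abort rule caps the budget of each stage. By adaptive composition, the total is at most
$$(1+d^{-1/4})\Big[\frac6{L_2}+\frac{2\bar p\beta}{(\beta-1)L_t}\Big]\le(1+d^{-1/4})\Big[\frac{6\beta^2}{L_0}+\beta^2(2\beta-1)\varepsilon_i\Big].$$
This is at most $\varepsilon_i+\delta$ when $\beta$ is close to $1$ and $L_0$ and $d$ are large.

**An ideal process.** Replace the Gamma radius at each stage by $dL_t/2$, and never abort. The coordinates are then independent and identically distributed relative to their targets. Given the history of lengths, each target is uniformly placed in its interval.

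A coordinate selected at stage $t\ge1$ has length $\ell\in(L_t,\beta L_t]$. The position of the target and the left end of the new window have constant joint density $1/(\ell L_t)$. Each overlap length $u<L_t$ arises from two window positions, each leaving a set of measure $u$ for the target. Hence the new length $\ell'$ satisfies
$$\mathbb P(\ell'\le u)=\frac{u^2}{\ell L_t}\qquad(0\le u<L_t).$$

It follows that, at a stage $t\ge2$, a coordinate that was not selected at stage $t-1$ is selected with probability $1-\beta^{-2}$. One that was selected at stage $t-1$ is selected again with probability between $1-\beta^{-2}$ and $1-\beta^{-3}$. So for $t\ge3$ the selection probability $p_t$ obeys
$$1-\beta^{-2}\le p_t\le1-\beta^{-2}+(1-\beta^{-3})(\beta^{-2}-\beta^{-3})<\bar p .$$

**Accuracy.** Couple the real and ideal processes through the same uniform variables. We show by induction that, with probability tending to one, there is no abort, all intervals contain their targets, and all but $o(d)$ coordinates have the same selection history in both processes.

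At stages $0$ and $1$, both processes select every coordinate. Whenever $|S_t|=(p_t+o(1))d$, Gamma concentration puts the real radius in $[1-2d^{-1/4},\,1]\cdot dL_t/2$ with probability tending to one. The new intervals then contain their targets. For coordinates with matching histories, the endpoints in the two processes differ by $O(d^{-1/4})$.

Such a coordinate can be treated differently at a later stage $t'\ge2$ only if its ideal length is within $O(d^{-1/4})$ of $L_{t'}$. The ideal length entering stage $t'$ has no atom at $L_{t'}$, so this affects $o(d)$ coordinates. The law of large numbers then gives $|S_{t'}|=(p_{t'}+o(1))d$. Since $p_{t'}<\bar p$ for $t'\ge3$, there is no abort, and the induction is complete.

Each stage uses $O(d)$ operations. ∎
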